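# Privacy as a Service: A Short Proof and Two Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main theorem of Krehbiel's *Choosing Epsilon for Privacy as a Service* asserts five properties of a market that sets its own privacy level. Two of them, privacy and individual rationality, are false as printed. This work gives counterexamples and a short, self-contained proof of a corrected theorem. Incentive compatibility, expected budget balance, Pareto efficiency, and privacy of the analyst's payment hold as claimed. The full privacy guarantee, with its original constants and for an arbitrary differentially private subroutine, holds once the two randomized steps of the mechanism are modified. Individual rationality holds once the constant $e$ in its hypothesis is replaced by $e^\rho$, where $\rho\ge1$ measures how unequal the valuations are. Except possibly in very small markets, no truthful charges that cover the analyst's cost achieve the printed version at the same privacy level.

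**Keywords:** differential privacy, endogenous privacy, mechanism design, public goods

## 1 Introduction

A firm that already holds its customers' data can sell them a promise to analyze it only through noise. All customers benefit from the same noise, so each would like the others to pay for it. What they offer to pay may also be sensitive. Krehbiel [9] addresses both difficulties with a market that computes a privacy level $q$ from reported valuations, charges the data subjects, pays the analyst, and runs a differentially private subroutine $\mathcal M_f$ with a parameter determined by $q$.

This work simplifies the analysis of that market. Its main theorem cannot be proved exactly as printed, because two of its clauses have counterexamples. We prove the other three unchanged, recover the privacy clause in full for a modified mechanism, and prove individual rationality under a stronger hypothesis.

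### 1.1 Related Works

Ghosh and Roth [7] studied auctions in which an analyst buys privacy from data subjects. In [9] the payments run the other way, using public goods taxes from [3, 8]. Our arguments for truthfulness, budget balance, and efficiency are the classical ones for those taxes. The conflict between voluntary participation and funding a public good is also classical (see [10]), and Theorem 3.3 is an elementary instance of it.

Laplace noise with a data-dependent scale was analyzed by Nissim, Raskhodnikova, and Smith [11], and more sharply by Bun and Steinke [1, Theorem 34]. Lemma 4.3 uses the same triangle inequality as [1], arranged to give the constants of [9] without the restriction $\delta<e^{-2}$.

Our modified mechanism adds fixed-scale noise to a transformation of $q$ and then removes the bias. This is a transformation mechanism in the sense of Finley et al. [6], and the transformation is the usual variance-stabilizing one. The Laplace version and its debiasing formula appear in Calmon et al. [2]; see also [12]. Calibrating a second computation to a privately obtained bound is in the spirit of Dwork and Lei [4]. We prove everything we use from these works.

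### 1.2 Overview

The notation in the following statement is defined in Sections 2 and 3.1, and the market properties are defined in Appendix A.

**Claim 1.1** (Theorem 4.1 of [9]). For every differentially private $\mathcal M_f$, every $\Delta$, and every increasing, differentiable, concave $h$ with $h'(0)\le1$, Mechanism A is endogenously private with

$$\epsilon(q)=\frac{3\Delta}{h(q-\Delta)},\qquad \delta(q)=\delta_f+e^{-1/h'(q-\Delta)}.\tag{1}$$

It is also incentive compatible and budget-balanced in expectation. It is Pareto efficient if all $v_i\le c\Delta$, and individually rational if $c\le\sum_i\bar v_i/e$.

Section 3 refutes the first and last assertions. Section 4 proves the corrected theorem, with three simplifications.

- The analysis of the payment sketched in [9] separates the cases $q<q'$ and $q>q'$ and locates the worst density ratio in each. One inequality replaces both cases and both maximizations.
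- The privacy proof for the modified mechanism compares no distributions of different scales. It uses only the ordinary Laplace bound, one tail probability, and composition.
- All four market properties follow from the unimodality of one function. The logarithmic expression for the charges is never expanded.

## 2 Preliminaries

Write $x^+=\max(x,0)$, with the conventions $1/0=\infty$ and $1/\infty=0$. The distribution $\mathrm{Lap}(b)$ has density $e^{-|t|/b}/(2b)$, so each of its tails beyond distance $rb$ has mass $e^{-r}/2$. Two inputs are *neighbors* if they differ only in one subject's data and valuation.

Distributions $K,L$ are *$(\epsilon,\delta)$-close* if every event $E$ satisfies both $K(E)\le e^\epsilon L(E)+\delta$ and $L(E)\le e^\epsilon K(E)+\delta$. This is no requirement when $\epsilon=\infty$ or $\delta\ge1$. Differential privacy [5] asks for closeness of the outputs on all neighbors with fixed parameters. *Endogenous privacy* [9] asks that the output on an input selecting level $q$ be $(\epsilon(q),\delta(q))$-close to the output on each of its neighbors.

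We use the following standard form of composition.

**Lemma 2.1** (Composition). Let $(Z,R)$ and $(Z',R')$ be random pairs in which $Z,Z'$ have densities $\varphi,\psi$ on $\mathbb R$. Let $K_t$ be the law of $R$ given $Z=t$, and $L_t$ the law of $R'$ given $Z'=t$. Suppose that $\Pr[Z\notin G]\le\delta_1$, and that for each $t\in G$ we have $\varphi(t)\le e^{\epsilon_1}\psi(t)$ and $K_t,L_t$ are $(\epsilon_2,\delta_2)$-close. Then for every event $E$,

$$\Pr[(Z,R)\in E]\le e^{\epsilon_1+\epsilon_2}\Pr[(Z',R')\in E]+\delta_1+\delta_2.$$

*Proof.* With $E_t=\{r:(t,r)\in E\}$, the left side is at most

$$\delta_1+\int_G\big(e^{\epsilon_2}L_t(E_t)+\delta_2\big)\varphi(t)\,dt\le\delta_1+\delta_2+e^{\epsilon_1+\epsilon_2}\int L_t(E_t)\psi(t)\,dt.\qquad\square$$

## 3 Negative Results for the Privacy Market

### 3.1 The Model

There are $n\ge2$ data subjects with database $\mathbf d$. Subject $i$ values level $q\ge0$ at $v_i\ln(1+q)$, where $v_i\ge0$. That level costs the analyst $cq$, where $c>0$.

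Fix $\Delta>0$ and a nonnegative, increasing, differentiable, concave function $h$ with $h'(0)\le1$. Since (1) evaluates $h$ at $q-\Delta$, its domain is $[-\Delta,\infty)$, and its derivative at $-\Delta$ may be infinite. Weak monotonicity suffices if we exclude $h\equiv0$, and then $h(0)>0$ by concavity. The choice recommended in [9] is $\Delta=\ln n$ and $h(q)=\sqrt{q+\Delta}$.

Fix also $\delta_f\ge0$. The subroutine $\mathcal M_f$ is a randomized algorithm that takes a database and a parameter $\epsilon_f$. For each fixed value of that parameter, it is $(\epsilon_f,\delta_f)$-differentially private.

**Mechanism A** (Mechanism 2 of [9])

1. Set $\bar v_i=\min(v_i,c\Delta)$, $S=\sum_i\bar v_i$, and $S_i=S-\bar v_i$.
2. Select the level $q=(S/c-1)^+$.
3. Charge subject $i$
$$p_i=cq-S_i\ln(1+q)+\max_{u\ge0}\Big(S_i\ln(1+u)-\tfrac{n-1}{n}cu\Big).$$
4. Pay the analyst $P=c(q+\gamma)$, where $\gamma\sim\mathrm{Lap}(h(q))$.
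5. Publish $R=\mathcal M_f(\mathbf d)$, run with fresh randomness and $\epsilon_f=\Delta/h(q-\Delta)$.

As in [9], the output whose privacy is at issue is the pair $(P,R)$.

### 3.2 Counterexamples and an Impossibility

The privacy proof in [9] ends by composing Steps 4 and 5. However, the guarantee of $\mathcal M_f$ compares runs with the *same* parameter, whereas neighboring valuations can lead to different parameters.

**Proposition 3.1.** Mechanism A can violate (1), even when $h(q)=\sqrt{q+\Delta}$ and $\mathcal M_f$ is the Laplace mechanism.

*Proof.* Take $\Delta=c=1$, $\delta_f=0$, and a query $f$ of sensitivity 1. Then $R=f(\mathbf d)+\mathrm{Lap}(\sqrt q)$. Fix $\mathbf d$ and $0<\eta<1$. The neighboring valuations $(1,\eta,1)$ and $(1,\eta,0)$ select $q=1+\eta$ and $q'=\eta$.

As $\eta\to0$, the probability that $|R-f(\mathbf d)|\le\eta^{1/4}$ tends to 0 on the first input and to 1 on the second. This contradicts (1), since $\epsilon(q)\le3$ and $\delta(q)\le e^{-2}$. $\square$

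The failure is not confined to small levels. A subroutine remains differentially private if it prints $\epsilon_f$ beside its answer, and with this $h$ it then reveals $q$ exactly.

**Proposition 3.2.** Mechanism A need not be individually rational when $c\le S/e$.

*Proof.* Take $n=4$, $\Delta=\ln4$, $c=1$, and $\mathbf v=(0,1,1,1)$. Then $S=3>e$ and $q=2$. For subject 1, the maximum in Step 3 is attained at $u=3$. That subject receives no value and pays $3\ln(4/3)-1/4>0$. $\square$

The error in [9] is in the third equality of the display proving Lemma C.2, where $\sum_{j\ne i}\bar v_j$ is subtracted twice. Different charges cannot repair it while still compensating the analyst.

**Theorem 3.3.** Let $n\ge3$ and $(n-1)\Delta\ge e$. No mechanism selecting $q$ by Steps 1–2 is incentive compatible, individually rational whenever $c\le S/e$, and satisfies $\mathrm E[\sum_ip_i]\ge cq$ on all inputs.

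*Proof.* Let every valuation equal $v=c\Delta$. If subject $i$ reports 0 instead, the total is still at least $ec$. Individual rationality at that input makes the subject's expected charge there at most 0. Incentive compatibility therefore gives

$$v\ln(n\Delta)-\mathrm E[p_i]\ge v\ln((n-1)\Delta).$$

Hence $\mathrm E[p_i]\le v\ln\frac n{n-1}\le v/2$, and the expected revenue is at most $S/2<S-c=cq$. $\square$

## 4 Corrected Endogenous Privacy Markets

### 4.1 The Mechanisms and Their Guarantees

To accommodate an arbitrary subroutine, we derive both its parameter and the payment from one private signal. Define

$$s(x)=\int_0^x\frac{du}{h(u^+)},\qquad g=s^{-1}.$$

Since $0<h(0)\le h(u^+)\le h(0)+u^+$, the map $s$ is an increasing bijection of $\mathbb R$. Its inverse satisfies $g'=h(g^+)$. A differentiable concave function has a continuous derivative, so $g$ is $C^1$ everywhere and $C^2$ away from 0. Put $g''(0)=0$.

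**Mechanism B.** Run Steps 1–3 of Mechanism A, and then:

4. Draw $Z=s(q)+\gamma$ with $\gamma\sim\mathrm{Lap}(1/2)$. Pay the analyst $P=c\,\big(g(Z)-g''(Z)/4\big)$.
5. Publish $R=\mathcal M_f(\mathbf d)$, run with fresh randomness and $\epsilon_f=\Delta/h(\hat q)$, where
$$\hat q=\sup\Big\{u\in[0,n\Delta]:\ s(u)-\frac1{2h'(u)}\le Z\Big\},\qquad\sup\emptyset=0.$$

Here $\hat q$ is an upper confidence bound for $q$. It is a monotone, hence measurable, function of $Z$ alone.

To state individual rationality, let

$$\rho=\max_i\frac{S_i/(n-1)}{\bar v_i},$$

with $\rho=\infty$ if some valuation is 0. For equal positive valuations $\rho=1$, and the condition below is the printed one.

**Theorem 4.1.** Let $\Delta$, $h$, and $\mathcal M_f$ be as in Section 3.1.

**(a)** Both mechanisms are incentive compatible and budget-balanced in expectation, with $\mathrm E[P]=cq$. Both are Pareto efficient if all $v_i\le c\Delta$, and individually rational if $c\le S/e^\rho$.

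**(b)** In Mechanism A, the payment $P$ is $\big(2\Delta/h(q-\Delta),\,e^{-1/h'(q-\Delta)}\big)$-endogenously private. The pair $(P,R)$ satisfies (1) under the additional hypothesis that $R$ alone is $\big(\Delta/h(q-\Delta),\,\delta_f\big)$-endogenously private.

**(c)** In Mechanism B, the pair $(P,R)$ satisfies (1) with no additional hypothesis.

The hypothesis in (b) is the one that the composition step of [9] uses implicitly. After a common sensitivity bound, we prove (b) in Section 4.3 and, independently, (c) in Section 4.4. Part (a) is proved in Appendix B.

### 4.2 Sensitivity of the Level

Fix an input selecting $q$ and a neighbor selecting $q'$, and put

$$H=h(q-\Delta),\qquad\lambda=h'(q-\Delta).$$

We may assume $H>0$ and $\lambda<\infty$, since otherwise there is nothing to prove. List the two inputs in *either* order and call their levels $x$ and $y$. It then suffices to bound probabilities on the first input by those on the second.

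**Lemma 4.2** (Sensitivity). We have $|x-y|\le\Delta$. On the closed interval between $x$ and $y$, we have $h\ge H$ and $0\le h'\le\min(1,\lambda)$.

*Proof.* One subject changes $S/c$ by at most $\Delta$. Thus both levels are at least $\max(0,q-\Delta)$, and the bounds follow because $h$ increases and $h'$ decreases. $\square$

### 4.3 Heteroskedastic Noise in One Inequality

**Lemma 4.3.** Let $\varphi,\psi$ be the densities of $x+\mathrm{Lap}(h(x))$ and $y+\mathrm{Lap}(h(y))$. Then $\varphi\le e^{2\Delta/H}\psi$ on $G=\{t:|t-x|\le h(x)/\lambda\}$.

*Proof.* Put $a=h(x)$, $b=h(y)$, and $r=|t-x|/a\le1/\lambda$. Since $|t-y|\le ar+\Delta$,

$$\ln\frac{\varphi(t)}{\psi(t)}=\ln\frac ba+\frac{|t-y|}b-r\ \le\ \frac{b-a}a+\frac\Delta b+\frac{(a-b)r}b.$$

Lemma 4.2 gives $a,b\ge H$ and $|a-b|\le\Delta\min(1,\lambda)$. So each term on the right is at most $\Delta/H$, and the first and third cannot both be positive. $\square$

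*Proof of Theorem 4.1(b).* On the first input, $P/c$ falls outside $G$ with probability $e^{-1/\lambda}$. Apply Lemma 2.1 with $Z=P/c$. A constant second coordinate gives the claim for $P$. Taking the second coordinate to be $R$, which is independent of $P$ on each input, gives (1). $\square$

### 4.4 Fixed-Scale Noise for Arbitrary Subroutines

*Proof of Theorem 4.1(c).* By Lemma 4.2, $|s(x)-s(y)|\le\Delta/H$. The two densities of $Z$, namely $e^{-2|t-s(x)|}$ and $e^{-2|t-s(y)|}$, therefore have ratio at most $e^{2\Delta/H}$ everywhere.

Let $G=\{t:t\ge s(x)-1/(2h'(x))\}$. On the first input,

$$\Pr[Z\notin G]=\tfrac12e^{-1/h'(x)}\le e^{-1/\lambda}.$$

Given $Z=t$, both inputs run $\mathcal M_f$ with the same parameter. If $t\in G$, then $x\in[0,n\Delta]$ belongs to the set defining $\hat q$, so this parameter is at most $\Delta/h(x)\le\Delta/H$. The conditional laws of $R$ are thus $(\Delta/H,\delta_f)$-close.

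Lemma 2.1 gives (1) for $(Z,R)$, and $(P,R)$ is a function of that pair. $\square$

### 4.5 Choosing $h$ for Accuracy

Claim 1.1 says nothing about accuracy, but the modification has a cost there. For $h(q)=\sqrt{q+\Delta}$ with $\Delta\ge1/4$, the cost is small. For $u\ge0$ we have $s(u)=2h(u)-2h(0)$ and $1/(2h'(u))=h(u)$, so the test in Step 5 reads $h(u)\le2h(q)+\gamma$. Hence $h(\hat q)\le2h(q)+|\gamma|$, and with probability at least $1-e^{-2t}$,

$$\epsilon_f\ge\frac{\Delta}{2\sqrt{q+\Delta}+t}.$$

For fixed $t>0$ and $q\gg\Delta$, this bound is about half the value $\Delta/\sqrt q$ used by Mechanism A.

We make no such claim for general $h$. If $h$ is very flat, $\hat q$ may usually equal $n\Delta$, and the subroutine then runs at its most conservative setting.

## 5 Open Questions

Mechanism B uses two thirds of its privacy budget on the signal $Z$. Can another design achieve (1) for arbitrary subroutines and the recommended $h$ while losing less than a factor of two in $\epsilon_f$? It would also be useful to know how much welfare a truthful, self-funding privacy market can retain if it departs from the efficient level in order to be individually rational on every input.

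## A Market Properties

These are the definitions of [9]. A subject with true valuation $v_i^*$ has utility $v_i^*\ln(1+q)-p_i$.

- A mechanism is *incentive compatible* if reporting $v_i^*$ maximizes expected utility, whatever the others report.
- It is *individually rational* on a truthfully reported input if every subject's expected utility is nonnegative.
- It is *budget-balanced in expectation* if $\mathrm E[\sum_ip_i-P]\ge0$ on every input.
- A level $q$ is *Pareto efficient* if there are charges covering $cq$ such that no alternative level, with charges covering its own cost, benefits one subject without harming another.

## B Proofs of the Market Properties

The two lemmas below together prove Theorem 4.1(a).

**Lemma B.1.** Both mechanisms have $\mathrm E[P]=cq$.

*Proof.* For Mechanism A, the noise has mean zero.

For Mechanism B, note that $g$ is linear on the negative axis. On the positive axis, $g'\le h(0)+g$ and $0\le g''=h'(g)g'\le g'$. Thus $g,g',g''$ are all $O(e^{|t|})$. Put $F(t)=g(s(q)+t)+g(s(q)-t)$, so that $F(0)=2q$ and $F'(0)=0$. Since $F'$ is continuous and piecewise $C^1$,

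$$\mathrm E[P/c]=\int_0^\infty\Big(F-\frac{F''}4\Big)e^{-2t}\,dt=\Big[-\Big(\frac F2+\frac{F'}4\Big)e^{-2t}\Big]_0^\infty=q.\qquad\square$$

**Lemma B.2.** Steps 1–3 are incentive compatible and charge each subject at least $cq/n$. They are Pareto efficient if all $v_i\le c\Delta$, and individually rational if $c\le S/e^\rho$.

*Proof.* For $\sigma,u\ge0$, let $w_\sigma(u)=\sigma\ln(1+u)-cu$. This is nondecreasing in $\sigma$. As a function of $u$, it starts at 0, increases up to $Q(\sigma)=(\sigma/c-1)^+$, and decreases afterwards. In particular, $q=Q(S)$ maximizes $w_S$.

Put $\alpha=(n-1)/n$, $T_i=S_i/\alpha$, and $q_i=Q(T_i)$. The function maximized in Step 3 is $\alpha w_{T_i}$, so

$$p_i=\alpha w_{T_i}(q_i)-w_{S_i}(q),\qquad\text{where}\quad\alpha w_{T_i}(u)=w_{S_i}(u)+\frac{cu}n.\tag{2}$$

*Charges.* Replacing the maximizer $q_i$ by $q$ in (2) gives $p_i\ge cq/n$.

*Incentives.* By (2), the utility of subject $i$ is

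$$w_{v_i^*+S_i}(q)-\alpha w_{T_i}(q_i).\tag{3}$$

The subject's report affects only $q$. If $v_i^*\le c\Delta$, the truthful report puts $q$ at the peak of $w_{v_i^*+S_i}$. Otherwise it gives the largest attainable level, which is at or below that peak. It is optimal in both cases.

*Efficiency.* Without truncation, level $q$ with charges $cq/n$ gives total utility $w_S(q)$. Any level $u$ with charges covering $cu$ gives total utility at most $w_S(u)\le w_S(q)$, so it cannot be a Pareto improvement.

*Individual rationality.* If $T_i\le S$, then (3) is nonnegative because

$$\alpha w_{T_i}(q_i)\le w_{T_i}(q_i)\le w_S(q_i)\le w_S(q)\le w_{v_i+S_i}(q).$$

If $T_i>S$, then $Q(S_i)\le q\le q_i$, so $w_{S_i}(q_i)\le w_{S_i}(q)$. The hypothesis gives $\ln(1+q)=\ln(S/c)\ge\rho$, and (2) yields

$$p_i\le\frac{cq_i}n\le\frac{T_i}n=\frac{S_i}{n-1}\le\rho\,\bar v_i\le v_i\ln(1+q).\qquad\square$$

The exponent $\rho$ is nearly necessary for these charges. Suppose $S>c$ and $1<\rho<\infty$. A subject attaining $\rho$ has $\bar v_i<S_i/(n-1)\le c\Delta$, and so is untruncated. Since $p_i\ge(S-c)/n$, that subject has nonnegative utility only if

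$$\ln\frac Sc\ \ge\ \frac{S-c}{n\bar v_i}\ \ge\ \Big(1-\frac cS\Big)\Big(1-\frac1n\Big)\rho.$$

Finally, in the regime emphasized in [9], the $v_i$ and $c$ lie between positive constants and $\Delta=\ln n$. There $\rho$ is bounded and $S/c\to\infty$, so individual rationality holds for all sufficiently large $n$.
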